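\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}

\title{A Distributed Algorithm for Globally Optimal User-Network Association with the Best Almost Sure Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coucheney, Touati and Gaujal proposed a distributed algorithm that associates mobiles with network cells, using a signal called the repercussion utility. Their main theorem states that it converges weakly to a local optimum of the total payoff.

In this paper we use the same signal, possibly corrupted by noise, to obtain almost sure convergence of the strategies to a pure \emph{global} optimum, in every allocation game. We also determine exactly how fast such convergence can be. Suppose that at most $D$ users have access to each cell. The probability of playing outside the limit can eventually be kept below $\delta_t$ if and only if $\sum_t\delta_t^{2D-1}=\infty$. The best polynomial rate is therefore $t^{-1/(2D-1)}$, whatever the number of users. The tail of our convergence time is optimal up to a logarithmic factor in the exponent. For allocations that no group of $m$ users can improve, the same criterion holds with $\min(m,D)$ in place of $D$.

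\medskip\noindent\textbf{Keywords:} Distributed Algorithms, Allocation Games, Potential Games, Reward-Inaction Learning, Global Optimization, Lower Bounds.
\end{abstract}

\section{Introduction}

A mobile that is covered by several radio cells has to choose one of them, and its choice changes the throughput of the other users of that cell. Coucheney, Touati and Gaujal~\cite{ctg} let each station send to each of its users her \emph{repercussion utility}, which is her marginal contribution to the total payoff of the cell. The user reinforces her current choice in proportion to this number. Their main theorem \cite[Theorem~2]{ctg} states that, as the step size tends to zero, the strategies converge weakly to pure Nash equilibria that are locally optimal for the total payoff. It gives no rate, and their examples show that the global optimum can be missed.

We keep their signal, and we use their update as a building block of a new algorithm. Let $D$ bound the number of users who have access to one cell. Our results are the following.

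\noindent - First, in every allocation game, the strategies converge almost surely to a single pure allocation that maximizes the total payoff. Ties and measurement noise are allowed. The probability that a user plays outside this allocation at time $t$ is eventually at most $\delta_t$, for any prescribed sequence such that $J_t=\sum_{t'\le t}\delta_{t'}^{2D-1}$ tends to infinity. The probability that this regime has not started by time $t$ is at most $C\exp(-cJ_t/\log(2+J_t))$ (Theorem~\ref{th:global}).

\noindent - Second, these bounds are sharp. For every distributed rule that always reaches this regime, there is a game in which the same probability is at least $c\exp(-DJ_t)$. In particular, no such rule exists if $J_t$ is bounded (Theorem~\ref{th:lower}).

\noindent - Last, we treat all the intermediate notions between a Nash equilibrium and a global optimum. For allocations that no group of $m$ users can improve, the critical exponent is $2\min(m,D)-1$ (Theorems~\ref{th:local} and~\ref{th:iff}).

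A first line of earlier work studies reward-inaction automata~\cite{spt} and other approximations of the replicator dynamics, such as multiplicative weights~\cite{kpt,hcm} and penalty-regulated learning~\cite{cgm}. In potential games these procedures lead to exact or approximate Nash equilibria, in some cases almost surely. They give no guarantee of global optimality. Proposition~\ref{pr:steps} below shows that no choice of step sizes gives such a guarantee for the update of~\cite{ctg}.

A second line, log-linear learning~\cite{blume}, does select global maximizers of the potential. It has payoff-based versions~\cite{ms,ghf}, versions for noisy payoffs~\cite{lm} and finite-time bounds~\cite{mok}. As for simulated annealing~\cite{hajek}, these guarantees concern the law of the state at a given large time. Closest to our setting, Ali, Coucheney and Coupechoux~\cite{acc} anneal a binary log-linear rule with noisy marginal contributions, and state convergence with probability one in the sense used for annealing. In their scheme, a user designated by the station spends half of every iteration on a uniformly drawn trial action, so the strategies in use do not converge. Hu, Zhu, Chen and Liu~\cite{hzcl} use vanishing exploration rates whose product is not summable, and obtain convergence in probability to stochastically stable states. We know of no earlier rule of this kind whose strategies converge almost surely to a global maximizer in every potential game with noisy payoffs, and of no matching lower bound.

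A third line measures the cost of requiring the strategies themselves to converge. Fiegel et al.~\cite{fiegel} show that this requirement slows down uncoupled learning in zero-sum games. Theorem~\ref{th:iff} gives the exact cost for global optimization in allocation games.

Several of our tools come from elsewhere. Extrapolating a polynomial from small treatment probabilities to full treatment is used in causal inference by Cortez, Eichhorn and Yu~\cite{cey}. Proposition~\ref{pr:run} is a quantitative form of Kimura's fixation formula~\cite{kimura}. Sella and Hirsh~\cite{sh} observed that successive fixations produce a Gibbs law, and the chain that we approximate is binary log-linear learning~\cite{ms}. The lower bound is a change of measure, as in~\cite{lr}. Here the auxiliary measure is built so that no single user can detect the change, although the users could detect it by pooling their observations.

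\section{Framework and Model}

This section fixes the notation, the information available to the users and the notion of convergence.

\subsection{Users, cells and repercussion utilities}

There are $N$ users. User $n$ has access to a finite set $\I_n$ of cells, and an \emph{allocation} is an element $s$ of $\I=\prod_n\I_n$. The \emph{load} $\ell^i(s)$ is the set of users who choose cell $i$. In an \emph{allocation game}, the payoff $u_n^i(\ell)$ of user $n$ in cell $i$ depends only on the load $\ell$ of that cell. It may be her throughput, or an $\alpha$-fair transform of it as in~\cite{ctg}.

Let $W_i(\ell)=\sum_{n\in\ell}u^i_n(\ell)$. The total payoff and the repercussion utilities are
\[
F(s)=\sum_iW_i(\ell^i(s)),\qquad
r_n(s)=W_{s_n}(\ell^{s_n}(s))-W_{s_n}(\ell^{s_n}(s)\setminus\{n\}).
\]
After a common increasing affine change of the payoffs, we may and do assume that $0\le r_n\le1$. The \emph{degree} of the game is the largest number of users who have access to the same cell.

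\subsection{Distributed rules}

Time is divided into slots $t=1,2,\dots$, counted from a common origin. The \emph{history} $H_n(t)$ of user $n$ consists of her own actions and signals before slot $t$, together with the private random draws that she has made so far.

A \emph{distributed rule} gives her strategy $q_n(t)$, a probability vector on $\I_n$, as a function of $H_n(t)$. Given all the histories, the actions $S_n(t)$ are independent with laws $q_n(t)$. User $n$ then receives a signal $R_n(t)$. Conditionally on everything drawn before the signals of slot $t$, we assume that
\[
R_n(t)\text{ has mean }r_n(S(t))\text{ and second moment at most }V,
\]
for some constant $V\ge1$. The model of~\cite{ctg} is the case $R_n(t)=r_n(S(t))$. In our algorithms the users know neither $N$, nor $V$, nor the payoffs.

\subsection{Optimality and exploration budgets}

\begin{definition}
An allocation $s$ is \emph{$m$-optimal} if $F(s)\ge F(s')$ for every $s'$ that differs from $s$ for at most $m$ users. For $m=\infty$, this means that $s$ is a global maximizer of $F$.
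\end{definition}

\begin{definition}
A \emph{budget} is a deterministic sequence $(\delta_t)$ in $[0,1]$. For an allocation $s$, let $T(s)$ be the least $T$ such that
\[
q_{n,s_n}(t)\ge1-\delta_t\qquad\text{for all $n$ and all }t\ge T,
\]
with $T(s)=\infty$ if there is none. The play \emph{settles on $s$} if $T(s)<\infty$.
\end{definition}

If $\delta_t\to0$, settling on $s$ implies that $q(t)$ converges to the pure point $s$ at rate $\delta_t$. Budgets are not required to be monotone.

\section{Allocation Games and Their Potential}

We first isolate the two properties of repercussion utilities that the algorithms use. We then describe a pair of games in which the global optimum is hard to find.

\subsection{Two Properties of Repercussion Utilities}

The first property is the form for pure strategies of \cite[Theorem~1]{ctg}.

\begin{proposition}\label{pr:pot}
If $s$ and $s'$ differ only for user $n$, then $r_n(s')-r_n(s)=F(s')-F(s)$.
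\end{proposition}

\begin{proof}
The quantity $F(s)-r_n(s)$ is the total payoff of the system from which $n$ has been removed. It does not depend on $s_n$.
\end{proof}

Hence the $1$-optimal allocations are the pure Nash equilibria of the game with utilities $r_n$. A global maximizer is such an equilibrium. It also maximizes the potential $F(q)=\E_qF(S)$ over all mixed strategies.

\begin{proposition}\label{pr:poly}
Fix two allocations $a,y$ and a user $n$. Let $g_n(\rho)$ be the expectation of $r_n$ when $n$ plays $y_n$ and each other user $l$ independently plays $y_l$ with probability $\rho$ and $a_l$ otherwise. Then $g_n$ is a polynomial and $g_n(1)=r_n(y)$. Its degree is at most the number of users $l\ne n$ who have access to cell $y_n$ and satisfy $y_l\ne a_l$.
\end{proposition}

\begin{proof}
Only these users have a random effect on the load of cell $y_n$. If there are $k$ of them, each outcome of their choices has a probability of the form $\rho^j(1-\rho)^{k-j}$.
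\end{proof}

\subsection{Global Maximum versus Local Maximum}

\begin{example}\label{ex}
There are $d\ge1$ users. Each has a private cell, where her payoff is $1/2$, and all have access to one common cell. Let $\theta=\frac12-\frac1{8d}$.

In the game $\Gamma_0$, each user of the common cell has payoff $\theta$. The game $\Gamma_1$ is identical, except that this payoff is $\theta+\frac1{4d}$ when all $d$ users are in the common cell. Both games have degree $d$.

The repercussion utility is $1/2$ in a private cell. In the common cell it is $\theta$, except in $\Gamma_1$ at full load, where it is $\theta+1/4$. With $k$ users in the common cell we have $F=\frac d2-\frac k{8d}$, except in $\Gamma_1$ for $k=d$, where $F=\frac d2+\frac18$.

So the only $d$-optimal allocation of $\Gamma_0$ is $s^0$, in which every user is in her private cell. The only $d$-optimal allocation of $\Gamma_1$ is $s^1$, in which every user is in the common cell.
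\end{example}

The update of~\cite{ctg}, written with general step sizes, is
\begin{equation}\label{eq:lri}
q_{n,i}(t+1)=q_{n,i}(t)+\epsilon_n(t)\,r_n(S(t))\,\bigl(1_{S_n(t)=i}-q_{n,i}(t)\bigr).
\end{equation}
Tuning these steps is not enough to find the global maximum.

\begin{proposition}\label{pr:steps}
Run~\eqref{eq:lri} in $\Gamma_1$ with $d=13$, starting from the uniform strategies. Let the steps $\epsilon_n(t)\in[0,1]$ depend in any way on the past of all users before slot $t$. With probability at least $5/18$, $q(t)$ stays bounded away from $s^1$.
\end{proposition}

\begin{proof}
Let $x_n$ be the probability that $n$ chooses the common cell, and let $X=\sum_nx_n$. The expected increment of $x_n$ is
\[
\epsilon_n\,x_n(1-x_n)\Bigl(\frac14\prod_{l\ne n}x_l-\frac1{104}\Bigr).
\]
If $X\le9$, the inequality of arithmetic and geometric means bounds the product by $(3/4)^{12}<1/26$. Thus $X$, stopped when it first exceeds $9$, is a nonnegative supermartingale. It starts from $13/2$, so it ever exceeds $9$ with probability at most $13/18$. At $s^1$ we have $X=13$.
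\end{proof}

\section{Extrapolation, Restarts and Algorithms}

Each user keeps an \emph{anchor} $a_n\in\I_n$, which she plays with probability at least $1-\delta_t$ in every slot $t$. Section~\ref{s:block} shows that the users can nevertheless measure their utilities at any allocation. In Sections~\ref{s:run} and~\ref{s:search}, these measurements are fed to a restarted form of~\eqref{eq:lri}, which samples allocations with a large total payoff. Section~\ref{s:alg} uses the samples to move the anchors.

\subsection{Measuring a Distant Allocation}\label{s:block}

Fix an integer $d\ge1$ such that $\sum_t\delta_t^{2d-1}=\infty$, and a precision $h\in(0,1]$. We define a \emph{block} of consecutive slots, starting from any given slot.

The \emph{level} of a slot with $\delta_t>0$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that $\lambda\le\delta_t$. The slots of each level $\lambda$ are grouped, in chronological order, into \emph{frames} of $d$ slots. Such a frame has \emph{weight} $\lambda^{2d-1}$. The block ends as soon as the total weight $\Lambda$ of its completed frames is at least $d^{2d}h^{-2}$. This schedule is deterministic, so all users can compute it in advance.

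At the start of the block, user $n$ holds her anchor $a_n$ and a \emph{trial cell} $y_n$. For a frame of level $\lambda$ and for $1\le j\le d$, let
\[
\rho_j=\frac{j\lambda}d,\qquad w_j=\prod_{\substack{1\le k\le d\\k\ne j}}\frac{1-\rho_k}{\rho_j-\rho_k}.
\]
In the $j$-th slot $t_j$ of a completed frame, she draws a Bernoulli variable $B_n(t_j)$ with mean $\rho_j$. She plays $y_n$ if it equals $1$, and $a_n$ otherwise. In all other slots she plays $a_n$. In every slot, therefore,
\begin{equation}\label{eq:anchor}
q_{n,a_n}(t)\ge1-\delta_t.
\end{equation}
At the end of the block she computes
\[
X_n=\frac1\Lambda\sum_{\text{completed frames}}\lambda^{2d-1}\sum_{j=1}^dw_j\,\frac{B_n(t_j)R_n(t_j)}{\rho_j}.
\]
Her \emph{measurement} $\hat r_n$ is the point of $[0,1]$ closest to $X_n$.

\begin{proposition}\label{pr:block}
The block is finite, and the sum of $\delta_t^{2d-1}$ over it is at most $(2d)^{2d+1}h^{-2}$. If the polynomial $g_n$ of Proposition~\ref{pr:poly} has degree less than $d$, then, conditionally on $a$, $y$ and everything before the block,
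\[
\E\bigl[(\hat r_n-r_n(y))^2\bigr]\le Vh^2.
\]
\end{proposition}

\begin{proof}
At any slot of the block, the completed frames have total weight at most $d^{2d}h^{-2}+1$. Fewer than $d$ slots of each level lie outside these frames, and the sum of $\lambda^{2d-1}$ over all levels is at most $2$. A slot of level $\lambda$ has $\delta_t\le2\lambda$. Hence the sum of $\delta_t^{2d-1}$ from the start of the block never exceeds
\[
2^{2d-1}d\,(d^{2d}h^{-2}+3)\le(2d)^{2d+1}h^{-2}.
\]
Since the full series diverges, the block ends.

Given the past before slot $t_j$, the variable $B_n(t_j)R_n(t_j)/\rho_j$ has mean $g_n(\rho_j)$ and second moment at most $V/\rho_j\le Vd/\lambda$. Lagrange interpolation gives $\sum_jw_jg_n(\rho_j)=g_n(1)=r_n(y)$ in each frame. So $X_n-r_n(y)$ is a sum of martingale differences, one for each slot of a completed frame. As $|w_j|\le(d/\lambda)^{d-1}$,
\[
\E\bigl[(X_n-r_n(y))^2\bigr]\le\frac1{\Lambda^2}\sum_{\text{completed frames}}\lambda^{4d-2}\,d\,V\Bigl(\frac d\lambda\Bigr)^{2d-1}=\frac{Vd^{2d}}\Lambda\le Vh^2.
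\]
Projecting on $[0,1]$ cannot increase the distance to $r_n(y)$.
\end{proof}

\subsection{One Run of the Reward-Inaction Update}\label{s:run}

We apply~\eqref{eq:lri} to a single user with two options, $0$ and $1$, after adding a large constant $K$ to her reward. Let $\beta\ge1$, suppose that $30\beta h\le1$ and that $h^{-3}$ is an integer, and put
\[
\epsilon=2\beta h^2,\qquad K=\frac1{2\beta h}.
\]
A \emph{run} starts from $p=1/2$. At each step, the user draws $Z\in\{0,1\}$ with mean $p$, observes a reward $Y\in[0,2]$, and sets
\begin{equation}\label{eq:run}
p\leftarrow p+\epsilon\,(K+Y)\,(Z-p).
\end{equation}
The run stops when $p\notin(1/4,3/4)$, or after $h^{-3}$ steps. It \emph{accepts} option $1$ if it stops with $p\ge3/4$.

\begin{proposition}\label{pr:run}
Let $v_0,v_1\in[0,2]$. Suppose that, at each step, the mean of $Y$ given the past and $Z$ is within $\sqrt Vh$ of $v_Z$. Then
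\[
\Bigl|\P(\text{the run accepts})-\frac1{1+e^{-\beta(v_1-v_0)}}\Bigr|\le e^{C\beta}h,
\]
where $C$ depends only on $V$.
\end{proposition}

\begin{proof}
The constant $C$ may change from line to line. Let $\eta=(h+2\beta h^2Y)(Z-p)$ be the increment at one step, and let $\bar y_z\in[0,2]$ be the mean of $Y$ given the past and $Z=z$. Then $|\eta|\le2h$ and, given the past,
\begin{equation}\label{eq:mom}
\E\eta=2\beta h^2p(1-p)(\bar y_1-\bar y_0),\qquad
1\le\frac{\E\eta^2}{h^2p(1-p)}\le(1+4\beta h)^2.
\end{equation}

We first bound the number $\tau$ of steps. We have $|15\beta\eta|\le1$, and $e^x\ge1+x+x^2/3$ for $|x|\le1$. Before the run stops, $p(1-p)\ge3/16$. So~\eqref{eq:mom} gives
\[
\E e^{15\beta\eta}\ge1+(75-60)\beta^2h^2p(1-p)\ge1+h^2.
\]
Each step thus raises $e^{15\beta p}$ by at least $h^2$ in conditional mean. Therefore
\begin{equation}\label{eq:tau}
h^2\,\E\tau\le e^{15\beta},\qquad\P(\tau=h^{-3})\le e^{15\beta}h.
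\end{equation}

Now let $\Delta=v_1-v_0$ and
\[
\phi(p)=\int_{1/4}^pe^{-4\beta\Delta x}\,dx\Big/\int_{1/4}^{3/4}e^{-4\beta\Delta x}\,dx.
\]
We have $\phi(1/4)=0$, $\phi(3/4)=1$ and $\phi(1/2)=1/(1+e^{-\beta\Delta})$. On $[0,1]$, the function $\phi$ and its first three derivatives are bounded by $e^{C\beta}$. By Taylor's formula and~\eqref{eq:mom}, the conditional mean of the increment of $\phi(p)$ is within $e^{C\beta}h^3$ of
\[
h^2p(1-p)\bigl(2\beta\Delta\,\phi'(p)+\tfrac12\phi''(p)\bigr)=0.
\]
Let $p_\tau$ be the final value of $p$. Summing over the steps and using~\eqref{eq:tau}, we get $|\E\phi(p_\tau)-\phi(1/2)|\le e^{C\beta}h$.

If $\tau<h^{-3}$, then $p_\tau$ is within $2h$ of the endpoint that it has crossed. In that case $\phi(p_\tau)$ is within $e^{C\beta}h$ of the indicator of acceptance. By~\eqref{eq:tau}, the event $\tau=h^{-3}$ contributes an error of at most $e^{C\beta}h$.
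\end{proof}

\subsection{Sampling Allocations by Restarts}\label{s:search}

A \emph{search} has two common parameters, the integer $d$ and an integer $M\ge4$. We set
\[
\beta=\sqrt{\log M},\qquad h=M^{-3},
\]
which satisfy the conditions of Section~\ref{s:run}. Each user knows whether she belongs to a set $\mathcal P$ of \emph{participants}, and she holds \emph{bonuses} $b_{n,i}\in[0,1]$ for $i\in\I_n$. The anchors do not change during the search.

Each user keeps a \emph{virtual cell} $z_n$, initially $a_n$. The search consists of $M^4$ rounds, each made of $h^{-3}$ blocks. A round proceeds as follows.
\begin{enumerate}
\item Each participant independently becomes \emph{active} with probability $h$. An active user draws a candidate $i$ uniformly from $\I_n$.
\item An active user performs a new run~\eqref{eq:run}, with one step per block. She draws $Z$ at the start of the block and takes $y_n=i$ if $Z=1$, and $y_n=z_n$ if $Z=0$. At the end of the block she uses the reward $Y=\hat r_n+b_{n,y_n}$. Users who are not active, or whose run has stopped, take $y_n=z_n$.
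\item At the end of the round, each user whose run has accepted sets $z_n=i$.
\end{enumerate}
The \emph{output} is the final value of $z$, and each user knows her own component of it. A search has $M^{13}$ blocks, so Proposition~\ref{pr:block} gives
\begin{equation}\label{eq:cost}
\sum_{t\text{ in the search}}\delta_t^{2d-1}\le(2d)^{2d+1}M^{19}.
\end{equation}

Define
\[
\Omega=\{z\in\I:z_n=a_n\text{ for }n\notin\mathcal P\},\qquad\Phi(z)=F(z)+\sum_nb_{n,z_n},
\]
and let $\pi$ be the law on $\Omega$ proportional to $e^{\beta\Phi}$.

\begin{proposition}\label{pr:search}
Suppose that the game has degree at most $d$, or that $|\mathcal P|\le d$. There is an $M_0$, depending only on $N$, $I=\max_n|\I_n|$ and $V$, such that the following holds for $M\ge M_0$. Given $\mathcal P$, the bonuses and everything before the search, the law of the output is within $1/M$ of $\pi$ in total variation.
\end{proposition}

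\begin{proof}
Let $\mathsf Q$ be the following kernel on $\Omega$. Choose a user $n$ uniformly, and do nothing if $n\notin\mathcal P$. Otherwise choose $i\in\I_n$ uniformly, and move from $z$ to $z'=(i,z_{-n})$ with probability
\[
\frac{e^{\beta\Phi(z')}}{e^{\beta\Phi(z)}+e^{\beta\Phi(z')}}.
\]
This kernel is reversible with respect to $\pi$. Take $M$ so large that $Nh\le1$, and put $\mathsf P=(1-Nh)\,\mathrm{Id}+Nh\,\mathsf Q$.

We compare one round with one step of $\mathsf P$. Suppose that $n$ is the only active user. Only participants can have $y_l\ne a_l$, and $n$ is a participant. Under either hypothesis, Proposition~\ref{pr:poly} shows that $g_n$ has degree less than $d$ in every block. By Proposition~\ref{pr:block}, her run satisfies the hypothesis of Proposition~\ref{pr:run} with
\[
v_1=r_n(z')+b_{n,i},\qquad v_0=r_n(z)+b_{n,z_n}.
\]
By Proposition~\ref{pr:pot}, $v_1-v_0=\Phi(z')-\Phi(z)$. So she accepts with the probability prescribed by $\mathsf Q$, up to an error of $e^{C\beta}h$.

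A given participant is the only active user with probability between $h-Nh^2$ and $h$. Nobody is active with probability at least $1-|\mathcal P|h$. Given the past, the law of $z$ after a round is therefore within $(N^2+Ne^{C\beta})h^2$ of $\mathsf P(z,\cdot)$. Coupling the rounds one after the other shows that the law of the output is within
\[
M^4(N^2+Ne^{C\beta})h^2=M^{-2+o(1)}
\]
of $\mathsf P^{M^4}(a,\cdot)$.

It remains to bound the distance from this law to $\pi$. A move of one user changes $\Phi$ by at most $2$. By selecting the users in order, we see that every entry of $\mathsf Q^N$ is at least
\[
\kappa=\bigl(NI(1+e^{2\beta})\bigr)^{-N}=M^{-o(1)}.
\]
By Doeblin's coupling, $\mathsf Q^j(a,\cdot)$ is within $(1-\kappa)^{\lfloor j/N\rfloor}$ of $\pi$. The number of $\mathsf Q$-steps among $M^4$ steps of $\mathsf P$ is binomial with mean $NM$. By Chernoff's bound it is below $NM/2$ with probability at most $e^{-M/8}$. So $\mathsf P^{M^4}(a,\cdot)$ is within $e^{-M/8}+e^{-\kappa\lfloor M/2\rfloor}$ of $\pi$. All these errors are $o(1/M)$.
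\end{proof}

\subsection{Properties of the Algorithms}\label{s:alg}

To break ties, each user holds fixed \emph{labels} $\xi_{n,i}\in[0,1]$. We require the sums $\xi(s)=\sum_n\xi_{n,s_n}$ to be distinct for distinct allocations. This holds almost surely if the users draw their labels independently and uniformly at the start. We treat the labels as given. Let $s^*$ be the global maximizer of $F$ with the largest value of $\xi$.

\medskip\noindent\textbf{Algorithm 1} (parameter $D$). Start from arbitrary anchors. At stage $k=1,2,\dots$, all users participate in a search with
\[
d=D,\qquad M_k=4+\lfloor(\log k)^{1/19}\rfloor,\qquad b_{n,i}=\xi_{n,i}/\sqrt{\beta_k},
\]
where $\beta_k=\sqrt{\log M_k}$. Each user then takes as her anchor a cell that occurs most often among her $k$ outputs so far.

\begin{theorem}\label{th:global}
Suppose that $J_t=\sum_{t'\le t}\delta_{t'}^{2D-1}$ tends to infinity. In every allocation game of degree at most $D$, Algorithm~1 settles almost surely on the global maximizer $s^*$. Moreover, for all $t$,
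\[
\P\bigl(T(s^*)>t\bigr)\le C\exp\Bigl(-\frac{c\,J_t}{\log(2+J_t)}\Bigr),
\]
where $c>0$ depends only on $D$, and $C$ depends on the game, the labels and $V$.

If $\sum_t\delta_t^j=\infty$ for every $j$, the variant that uses $d=k$ at stage $k$ settles almost surely on $s^*$ in every allocation game.
\end{theorem}

\begin{proof}
At stage $k$ we have $\Omega=\I$ and $\beta_k\Phi=\beta_kF+\sqrt{\beta_k}\,\xi$. Since $\beta_k\to\infty$, the weight $\pi(s^*)$ tends to $1$. By Proposition~\ref{pr:search}, there is a deterministic $k_0$ such that each stage $k>k_0$ outputs $s^*$ with conditional probability at least $3/4$, whatever the anchors are. The same holds for the variant, provided $k_0$ also exceeds the degree of the game.

Let $k\ge8k_0$. The conditional probabilities of the output $s^*$ in the first $k$ stages add up to at least $5k/8$. By Azuma's inequality, more than $k/2$ of these outputs equal $s^*$, except with probability $e^{-k/128}$. When they do, each user $n$ has the anchor $s^*_n$ during stage $k+1$.

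Summing these bounds, we find a constant $C$ such that, for every $k\ge0$,
\begin{equation}\label{eq:tail}
\P(\text{some stage after the $k$-th has }a\ne s^*)\le Ce^{-k/128}.
\end{equation}
Every stage is finite. So~\eqref{eq:anchor} and~\eqref{eq:tail} prove both almost sure statements.

Finally, let slot $t$ belong to stage $k+1$ of Algorithm~1. By~\eqref{eq:anchor}, the event $T(s^*)>t$ is contained in the event of~\eqref{eq:tail}. By~\eqref{eq:cost} and the choice of $M_k$,
\[
J_t\le C_D\,(k+1)\log(k+2),
\]
where $C_D$ depends only on $D$. Either $k+1\ge J_t$, or $\log(k+2)\le\log(2+J_t)$. In both cases $k+1\ge c_DJ_t/\log(2+J_t)$ for some $c_D>0$. This gives the tail bound.
\end{proof}

\begin{remark}
Take $\delta_t=t^{-1/(2D-1)}$. Then $q(t)\to s^*$ almost surely. One user changes $F$ by at most $1$, so eventually
\[
\max F-F(q(t))\le Nt^{-1/(2D-1)}.
\]
With $\delta_t=1/\log(t+2)$, the variant converges without any knowledge of the degree.

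If handovers are the main cost, let $\delta_t$ be the indicator of a sparse infinite set of slots. Eventually the users play exactly $s^*$ outside this set. The number of handovers can thus be made to grow more slowly than any prescribed function that tends to infinity.
\end{remark}

A smaller budget is enough if only groups of $m$ users have to be tested.

\medskip\noindent\textbf{Algorithm 2} (parameter $m$). Start from arbitrary anchors. At stage $k=1,2,\dots$, each user independently joins the set $\mathcal P_k$ of participants with probability $k^{-1/m}$. The users perform a search with
\[
d=m,\qquad M_k=2^{k+1},\qquad b_{n,i}=1_{i=a_n}/\sqrt{\beta_k}.
\]
Each user then takes her output as her new anchor.

\begin{theorem}\label{th:local}
Suppose that $\sum_t\delta_t^{2m-1}=\infty$. In every allocation game, Algorithm~2 settles almost surely on an $m$-optimal allocation.
\end{theorem}

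\begin{proof}
Call a stage \emph{correct} if its output maximizes $F$ on $\Omega$, and equals $a$ whenever $a$ is itself such a maximizer. We claim that, for large $k$, every $z\in\Omega$ that would not be a correct output satisfies
\[
\beta_k\Phi(z)\le\max_\Omega\beta_k\Phi-\sqrt{\beta_k}.
\]
If $a$ maximizes $F$ on $\Omega$, then $z\ne a$, so $z$ loses at least one bonus and the claim holds. Otherwise $F(z)\le\max_\Omega F-\gamma$, where $\gamma$ is the smallest positive difference between two values of $F$. The claim then holds as soon as $\gamma\sqrt{\beta_k}\ge N+1$.

By Proposition~\ref{pr:search}, for large $k$,
\[
\P\bigl(|\mathcal P_k|\le m\text{ and stage $k$ is not correct}\bigr)\le2^{-k-1}+|\I|\,e^{-\sqrt{\beta_k}}.
\]
This is summable, because $\sqrt{\beta_k}=((k+1)\log2)^{1/4}$. The probabilities $\P(|\mathcal P_k|>m)\le N^{m+1}k^{-1-1/m}$ are summable too. By the Borel--Cantelli lemma, almost surely all but finitely many stages are correct.

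From then on, every change of $a$ strictly increases $F$. So $a$ is eventually equal to some allocation $s$, and the play settles on $s$ by~\eqref{eq:anchor}.

Let $\mathcal P$ be any set of $\min(m,N)$ users. The events $\{\mathcal P_k=\mathcal P\}$ are independent, and their probabilities are asymptotic to $k^{-|\mathcal P|/m}\ge1/k$. Almost surely, infinitely many of them occur. A correct stage with these participants leaves $s$ unchanged only if the users of $\mathcal P$ cannot jointly improve $F$. Hence $s$ is $m$-optimal.
\end{proof}

\begin{remark}
The structure of the game entered only through Propositions~\ref{pr:pot} and~\ref{pr:poly}. Theorems~\ref{th:global} and~\ref{th:local} therefore hold in every finite exact potential game with utilities in $[0,1]$, with $D$ a bound on the number of players.
\end{remark}

\section{Optimality of the Algorithms}

Consider the games of Example~\ref{ex}. Suppose that the signals are Bernoulli variables, independent given the past and the current allocation. The next result applies to all distributed rules, including those that differ from user to user and are designed for these two games alone.

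\begin{theorem}\label{th:lower}
Let $J_t=\sum_{t'\le t}\delta_{t'}^{2d-1}$. Suppose that a distributed rule settles almost surely on $s^0$ in $\Gamma_0$. Then there is a $c>0$ such that, in $\Gamma_1$,
\[
\P\bigl(T(s^1)>t\bigr)\ge c\,e^{-dJ_t}
\]
for all large $t$ with $\delta_t<1/2$.
\end{theorem}

\begin{proof}
Choose $t_0$ such that $\P(T(s^0)>t_0)\le1/(2d)$ in $\Gamma_0$. Fix $t\ge t_0$ with $\delta_t<1/2$. Let $x_n(j)$ be the probability that the rule assigns to the common cell in slot $j$. It is a function of $H_n(j)$. Define
\[
A_n=\{x_n(j)\le\delta_j\text{ for }t_0\le j\le t\},\qquad A=\bigcap_nA_n.
\]
On $A$ we have $x_n(t)<1-\delta_t$, and so $T(s^1)>t$. It suffices to bound the probability of $A$ in $\Gamma_1$ from below.

\emph{Truncation.} Modify the rule so that user $n$ chooses the common cell with probability $\tilde x_n(j)=\min(x_n(j),\delta_j)$ for $j\ge t_0$, and $\tilde x_n(j)=x_n(j)$ for $j<t_0$. The two rules agree until one of the inequalities defining $A$ fails. So the probability of $A$ is unchanged in both games. Let $\P_0$ and $\P_1$ be the laws of the first $t$ slots under the modified rule in $\Gamma_0$ and $\Gamma_1$. For every $n$,
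\[
\P_0(A_n^c)\le\P_0(A^c)\le1/(2d).
\]

\emph{An auxiliary law.} We define a law $\Q$ slot by slot. Private draws and actions follow the modified rule. Once the law of the histories at slot $j$ has been defined, put
\[
\mu_n(j)=\E_\Q\Bigl[\prod_{l\ne n}\tilde x_l(j)\Bigm|H_n(j)\Bigr].
\]
Given the past and $S(j)$, the signals are independent Bernoulli variables. The mean of $R_n(j)$ is $1/2$ if $n$ is in her private cell. If she is in the common cell, it is
\[
r_n(S(j))-\mu_n(j)/4,
\]
where $r_n$ is the utility of $\Gamma_1$. This number lies in $[1/8,3/4]$.

Given all the histories, the actions are independent, and the law of $S_n(j)$ depends only on $H_n(j)$. Hence, given $H_n(j)$ and the fact that $n$ is in the common cell, this cell is full with $\Q$-probability $\mu_n(j)$. Under the same conditioning, her signal is therefore Bernoulli with mean
\[
\theta+\mu_n(j)/4-\mu_n(j)/4=\theta,
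\]
exactly as in $\Gamma_0$. By induction on $j$, the history of each single user has the same law under $\Q$ as under $\P_0$. The event $A_n$ depends only on the history of user $n$, so a union bound gives
\[
\Q(A)\ge1/2.
\]

\emph{Comparison with $\Gamma_1$.} The laws $\Q$ and $\P_1$ differ only in the signals of the common cell. The relative entropy of a Bernoulli law of mean $p'$ with respect to one of mean $p$ is at most $(p-p')^2/(p(1-p))$. Here $p\in[3/8,3/4]$ and $p-p'=\mu_n(j)/4$, so this bound is at most $\mu_n(j)^2/3$.

For $j\ge t_0$ we have $\tilde x_n(j)\le\delta_j$ and $\mu_n(j)\le\delta_j^{d-1}$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Q\,\|\,\P_1)\le\frac13\sum_{j\le t}\sum_n\E_\Q\bigl[\tilde x_n(j)\,\mu_n(j)^2\bigr]\le\frac d3\,(t_0+J_t).
\]
The data processing inequality, applied to the indicator of $A$, gives
\[
\mathrm{KL}(\Q\,\|\,\P_1)\ge\Q(A)\log\frac1{\P_1(A)}-\log2.
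\]
Therefore $\P_1(A)\ge\frac14\exp\bigl(-\frac{2d}3(t_0+J_t)\bigr)$, which proves the theorem.
\end{proof}

With $d=D$, this shows that the exponent in Theorem~\ref{th:global} is optimal up to a factor of order $\log(2+J_t)$. We can now state the full characterization.

\begin{theorem}\label{th:iff}
Let $m,D\in\{1,2,\dots,\infty\}$, let $d=\min(m,D)$, and let $(\delta_t)$ be any budget. The following are equivalent.
\begin{enumerate}
\item Some distributed rule settles almost surely on an $m$-optimal allocation, in every allocation game of degree at most $D$ and for all signals allowed by the model.
\item $\sum_t\delta_t^{2d-1}=\infty$. For $d=\infty$, this means that $\sum_t\delta_t^j=\infty$ for every $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the second statement. If $m<D$, apply Theorem~\ref{th:local}. If $m\ge D$, apply Theorem~\ref{th:global}, using the variant when $D=\infty$.

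Assume that the second statement fails. Then $\sum_t\delta_t^{2d'-1}<\infty$ for some finite $d'\le d$, and in particular $\delta_t\to0$. Take the games of Example~\ref{ex} with $d'$ users. They have degree at most $D$, and their only $m$-optimal allocations are $s^0$ and $s^1$ respectively. If a rule settles almost surely on $s^0$ in $\Gamma_0$, then letting $t\to\infty$ in Theorem~\ref{th:lower} gives $\P(T(s^1)=\infty)>0$ in $\Gamma_1$.
\end{proof}

For instance, when $d$ is finite, the rate $(t\log t)^{-1/(2d-1)}$ can be achieved and the rate $(t\log^2t)^{-1/(2d-1)}$ cannot.

\section{Conclusion and Future Works}

Repercussion utilities carry enough information for independent users to converge almost surely to a globally optimal association. The attainable rates are described by one series, whose exponent goes from $1$ for Nash equilibria to $2D-1$ for global optima.

Our algorithms need a common clock, and they keep exploring forever. Their constants are very large, and we make no claim about their speed on real networks. The upper bounds cover exact signals, but the lower bound uses noise, so faster rules may exist for exact signals. Finding the best rate in that case, and removing the common clock, are natural next steps.

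\end{document}
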